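# The exact price of polynomial time in regression under hierarchical constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural constraints reduce the number of admissible regression models, and with it the minimax risk. We determine how much of this reduction is available in polynomial time for hierarchical model selection with interactions. Suppose that $s$ out of $K$ main effects and $k$ interactions among them are active, where $s$ and $k/s$ grow as powers of $K$. The minimax risk is then asymptotic to $2\sigma^2\ln m$, where $m$ is the number of admissible models. We find the polynomial-time minimax risk, including its constant. Unless the interactions are very few, it equals
$$2\sigma^2\ln m\cdot\max\{1,\ \ln(K/s)/\ln s\}.$$
The upper bound is unconditional and allows more predictors than observations. The matching lower bound holds already for the orthogonal design. It is proved for all polynomial-time estimators under the planted dense subhypergraph conjecture, and unconditionally for estimators of low coordinate degree. Under the same conjecture, there are hierarchies whose models of size $p_0$ have minimax risk $O(\sigma^2p_0)$, while polynomial-time estimators cannot improve on the unconstrained rate $\sigma^2p_0\ln p$.

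## 1. Introduction

We observe
$$\mathbf y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{1}$$
where the $n\times p$ design $X$ and the variance $\sigma^2$ are known. The goal is to estimate $X\beta$ under quadratic loss. The support of $\beta$ is known to lie in one of a given family of admissible models.

Abramovich & Grinshtein (2013) showed that, for nearly-orthogonal designs, such a family affects the risk essentially through its cardinality. If there are $m(p_0)$ admissible models of size $p_0$, their MAP selector has risk $O(\sigma^2\max\{p_0,\ln m(p_0)\})$, which is minimax up to a logarithmic factor. The selector requires a combinatorial search. They closed by asking about feasible substitutes, and pointed out that no optimality theory existed even for their main example, hierarchical selection with paired interactions.

In several other problems feasibility costs little or nothing. For complete variable selection with an orthogonal design, thresholding attains the exact minimax constant (Donoho *et al.*, 1992). For Gaussian designs the Lasso does so outside a rare set of designs (Guo *et al.*, 2024). Efficient methods also exploit tree and graph constraints (Baraniuk *et al.*, 2010; Hegde, Indyk & Schmidt, 2015) and symmetric convex constraints (Neykov, 2026).

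For interactions there is a gap between what is possible and what is known to be computable. With $s$ active main effects out of $K$, and $k$ paired interactions among them, the minimax rate is $s\ln(eK/s)+k\ln(es^2/k)$, attained by exhaustive search (Ye & Yang, 2019). Convex methods for hierarchy were proposed by Bien, Taylor & Tibshirani (2013), among others. The guarantee of She, Wang & Jiang (2018) for such a method is of order $(s+k)\ln K$, which can also be reached by ignoring the hierarchy.

The known computational lower bounds do not decide this question. Those for sparse regression use ill-conditioned designs and restrict the form of the estimator (Zhang, Wainwright & Jordan, 2014, 2017). Reductions from planted clique to matrix problems (Berthet & Rigollet, 2013; Ma & Wu, 2015; Brennan, Bresler & Huleihel, 2019) generally locate thresholds up to logarithmic or subpolynomial factors. Here the entire benefit of a constraint is at most a factor $\ln p$, so a much finer reduction is needed.

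In this paper we give an algorithm and a reduction that agree in the leading constant, for interactions of any fixed order. The algorithm identifies main effects from small, unusually dense groups of large estimated interactions. The reduction simulates a sparse Gaussian mixture from a bounded number of Bernoulli variables, under a condition on a single Rényi divergence. The same reduction shows that a hierarchy can remove the whole logarithmic price of model selection and still be nearly useless in polynomial time. Thus the number of admissible models does not determine what a feasible estimator can achieve.

Several ingredients are borrowed. Small dense subgraphs as witnesses go back to Bhaskara *et al.* (2010), and we use an extremal theorem of Janzer, Sudakov & Tomon (2024). Our simulation is related to the multivariate rejection kernels of Brennan, Bresler & Huleihel (2019). Guessing a few planted vertices of a hypergraph is a standard device. The low-degree bound follows the approach to estimation of Schramm & Wein (2022), with a truncation in the spirit of Dhawan, Mao & Wein (2023).

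Section 2 describes the constraints and the procedure. Section 3 states the risk bounds and their consequences, and Section 4 discusses what remains open. Proofs are collected in the Appendix.

## 2. Block screening procedure under hierarchical constraints

Fix $d\ge2$ and put $D=d-1$. The predictors are $K$ main effects and all their interactions of order $d$, so $p=K+\binom Kd$. The case $d=2$ is that of paired interactions. We identify an interaction with a $d$-subset $e$ of $\{1,\dots,K\}$. A model is admissible if it contains the $d$ main effects of each of its interactions.

Let $\Theta$ be the set of vectors supported in an admissible model with at most $s$ main effects and at most $k$ interactions, and write
$$R(\hat\beta)=\sup_{\beta\in\Theta}\mathbb E\|X\hat\beta-X\beta\|^2 .$$
Coefficients of included predictors are allowed to vanish. By Fatou's lemma this does not change maximal risks. We let $K\to\infty$ with
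$$s=\lceil K^a\rceil,\qquad k=\lceil K^{a+\delta}\rceil,\qquad 0<a<1,\quad 0<\delta<Da .$$

Define
$$c_0=Da-\delta,\qquad c_1=\max_{0<b\le a}(1-b)\Big(D-\frac\delta b\Big),\qquad c^*=\max(c_0,c_1). \tag{2}$$
The number $m$ of these models satisfies $\ln m\sim c_0k\ln K$. The maximum in (2) is attained at $b=\min(a,\sqrt{\delta/D})$, so
$$c_1=\begin{cases}c_0(1-a)/a,&\delta\ge Da^2,\\[2pt] (\sqrt D-\sqrt\delta)^2,&\delta\le Da^2.\end{cases}$$

Put $t=\min\{D,\ c_0/(a(1-a))\}$. In the first case above $at-c_0=a^2t$, and in the second $at-c_0=\delta$. In both,
$$at>c_0,\qquad \sqrt t-\sqrt{at-c_0}=\sqrt{c_1}. \tag{3}$$

For a set $H$ of interactions, let $\nu(H)$ be the number of main effects that they involve. Call $H$ a *block* if $1\le|H|\le T$ and $\nu(H)<t|H|$.

Normalize the columns of $X$ to unit length. Write $\lambda(x)=\sigma\sqrt{2x\ln K}$ and $p_0=s+k$. The procedure has two constant parameters, $T$ and $c$.

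1. **Initial estimate.** Let $\tilde\beta$ minimize $\|u\|_1+2p_0\|X'(\mathbf y-Xu)\|_\infty$ over $u\in\mathbb R^p$, and put $z=\tilde\beta+X'(\mathbf y-X\tilde\beta)$. For an orthogonal design, $z=X'\mathbf y$.

2. **Screening.** Let $G=\{e:|z_e|>\lambda(t)\}$ and start with $\hat V=\emptyset$. Look for a block $H\subset G$ none of whose interactions is contained in $\hat V$, and add its main effects to $\hat V$. Repeat until there is no such block or $s$ blocks have been added.

3. **Selection.** Retain all predictors with $|z_j|>\lambda(d+1)$ and all interactions $e\subset\hat V$ with $|z_e|>\lambda(c)$. If more than $2p_0$ are retained, keep the $2p_0$ with largest $|z_j|$. Set $\hat\beta_j=z_j$ on the resulting set and $\hat\beta_j=0$ elsewhere.

Step 1 is a linear program, and Step 2 examines $O(sp^T)$ sets. The running time is therefore polynomial.

For comparison, the *exhaustive version* replaces Step 2 by choosing a set $\hat V$ of $s$ main effects that contains the most interactions with $|z_e|>\lambda(c)$.

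## 3. Main results

### 3.1 Risk bounds

Let $\kappa=\max_{i\ne j}|X_i'X_j|$ be the coherence of the design.

**Theorem 1 (upper bound).** *Assume that $k\kappa\to0$. For every $c>c^*$ there is a constant $T$ for which the block screening estimator satisfies*
$$R(\hat\beta)\le(2c+o(1))\,\sigma^2k\ln K .$$
*The exhaustive version satisfies the same bound for every $c>c_0$.*

Suppose, for example, that the main effects are independent random signs and the interactions are their products. By Hoeffding's inequality the assumption holds with high probability if $n/(k^2\ln K)\to\infty$. This permits $p\gg n$ when $a+\delta<d/2$.

For the lower bounds we take $X'X=I$ and regard the data as $z=X'\mathbf y\sim N(\beta,\sigma^2I)$. The minimax risk for $k$-sparse normal means in dimension $q$ is $(2+o(1))\sigma^2k\ln(q/k)$ when $k/q\to0$ (Donoho *et al.*, 1992). Fixing the $s$ main effects therefore shows that every estimator satisfies
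$$R(\hat\beta)\ge(2c_0-o(1))\,\sigma^2k\ln K. \tag{4}$$

Algorithms may be randomized. As is customary in reductions to Gaussian problems, they use real arithmetic, evaluate elementary functions and the normal distribution function, and draw uniform and normal variables. We use the following assumption.

**Conjecture PDS (planted dense subhypergraph).** *Fix $0<b<1/2$, $b<b'<1$ and $0<\eta<1$. Under the null hypothesis, each $(d+1)$-subset of $N$ vertices is a hyperedge independently with probability $N^{-\eta}$. Under the alternative, each vertex is first marked independently with probability $N^{b-1}$, and subsets consisting of marked vertices have probability $N^{-\eta b'}$ instead. Then no polynomial-time test has both error probabilities tending to zero.*

This is the planted form of the "dense versus random" conjecture (Bhaskara *et al.*, 2010; Chlamtáč, Dinitz & Makarychev, 2017). Dhawan, Mao & Wein (2023) proved its analogue for polynomial tests of degree $N^{o(1)}$.

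**Theorem 2 (polynomial-time lower bound).** *Let the design be orthogonal and assume Conjecture PDS. Every polynomial-time estimator satisfies*
$$\limsup_{K\to\infty}\frac{R(\hat\beta)}{2\sigma^2k\ln K}\ge c^* .$$

The estimator need not be sparse or respect the hierarchy.

The same constant appears without any conjecture for a restricted class. An estimator has *coordinate degree* at most $\Delta$ if each of its entries is a sum of arbitrary measurable functions, each depending on at most $\Delta$ entries of $z$ (see Kunisky, 2024). Polynomials of degree $\Delta$ in thresholded data are an example.

**Theorem 3 (low-degree lower bound).** *Let the design be orthogonal. For every $c<c^*$ there is $\varepsilon>0$ such that, for all large $K$, every estimator of coordinate degree at most $K^\varepsilon$ satisfies $R(\hat\beta)\ge2c\sigma^2k\ln K$.*

The proof uses only the average risks under two explicit priors. Theorem 3 is independent evidence for the value $c^*$. We do not claim that block screening itself has low coordinate degree.

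### 3.2 Asymptotic minimaxity in polynomial time

Combining (4) with Theorems 1 and 2 gives the main conclusion.

**Corollary 1.** *For the orthogonal design, the minimax risk over $\Theta$ is $(2+o(1))\sigma^2\ln m$. Under Conjecture PDS,*
$$\inf_{\hat\beta\ \text{polynomial-time}}\ \limsup_{K\to\infty}\frac{R(\hat\beta)}{2\sigma^2\ln m}=\frac{c^*}{c_0}.$$

Three cases cover the parameter range.

**1. Few main effects, many interactions:** $a<1/2$ and $\delta\ge Da^2$. The price of polynomial time is
$$\frac{c^*}{c_0}=\frac{1-a}a=\lim\frac{\ln(K/s)}{\ln s}.$$
It depends on neither the number nor the order of the interactions, and is unbounded as $a\to0$.

**2. Few interactions per main effect:** $\delta\le Da^2$. Here $c_1=(\sqrt D-\sqrt\delta)^2$ does not depend on $a$. There is a gap precisely when $c_1>Da-\delta$. Within this gap region, a smaller value of $a$ lowers the minimax constant but leaves the polynomial-time constant unchanged.

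**3. Many main effects, many interactions:** $a\ge1/2$ and $\delta\ge D/4$. The maximizer in (2) is at least $1/2$, so $c^*=c_0$. Block screening comes arbitrarily close to the minimax constant, and no conjecture is involved.

The table gives examples for $d=2$. Its last three columns are limiting risks divided by $2\sigma^2k\ln K$.

| $a$ | $\delta$ | no hierarchy | hierarchy, polynomial time | hierarchy, minimax |
|---|---|---|---|---|
| 0.1 | 0.01 | 1.89 | 0.81 | 0.09 |
| 0.2 | 0.10 | 1.70 | 0.40 | 0.10 |
| 0.6 | 0.04 | 1.36 | 0.64 | 0.56 |
| 0.6 | 0.30 | 1.10 | 0.30 | 0.30 |

The gap is not peculiar to exact orthogonality. Let $X$ be constructible in polynomial time, let $X'X$ have extreme eigenvalues $0<\phi_{\min}\le\phi_{\max}$, and put $\tau=\phi_{\min}/\phi_{\max}$. From $z\sim N(\beta,\sigma^2I/\phi_{\max})$ one obtains (1) by adding independent Gaussian noise to $Xz$. From (1) one obtains $z\sim N(\beta,\sigma^2I/\phi_{\min})$ by adding noise to the least squares estimate. Hence Theorem 2 holds with its bound multiplied by $\tau$, and the upper bounds are attainable after division by $\tau$.

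### 3.3 Small numbers of admissible models

We now return to the classes $\mathfrak M_{p_0}$ of Abramovich & Grinshtein (2013), which consist of all admissible models of total size at most $p_0$. Let $m(j)$ count the admissible models of size $j$. If $m(j)\le e^{Cj}$ for $j\le p_0$, then least squares over $\mathfrak M_{p_0}$ has risk $O(\sigma^2p_0)$, the same order as for a known model.

Consider $K$ factors, each coded by $w$ predictors that enter a model together. Let $\Gamma$ be a given collection of $d$-subsets of factors. Each member of $\Gamma$ contributes one interaction predictor, which requires all its factors to be in the model. Thus $p=Kw+|\Gamma|$. The design is orthogonal, and the estimator receives $\Gamma$, $w$ and $p_0$ as inputs.

**Theorem 4 (loss of the full logarithmic factor).** *Assume Conjecture PDS and let $0<c<2(1-1/d)$. There are a constant $C$ and sequences $w,p_0$, polynomial in $K$, with the following property. Let $\mathcal G_K$ be the set of those $\Gamma$ for which $m(j)\le e^{Cj}$ for all $j\le p_0$. Then every polynomial-time estimator satisfies*
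$$\limsup_{K\to\infty}\ \max_{\Gamma\in\mathcal G_K}\ \sup_{\beta_M:\,M\in\mathfrak M_{p_0}}\frac{\mathbb E\|X\hat\beta-X\beta_M\|^2}{\sigma^2p_0\ln p}\ \ge\ c .$$

Hard thresholding at $\sigma\sqrt{2\ln p}$ ignores the constraints and has risk at most $(2+o(1))\sigma^2p_0\ln p$. The gap in Theorem 4 therefore has the largest possible order, already for paired interactions. For large $d$, even the constant of this trivial bound can hardly be improved.

## 4. Concluding remarks

The minimax risk under a hierarchy is governed by the number of admissible models. The polynomial-time risk also depends on whether a model can be recognized from pieces of bounded size. For interactions these two requirements give the constants $c_0$ and $c_1$, and the larger one prevails.

Theorems 1 and 3 are unconditional, whereas Theorems 2 and 4 rest on Conjecture PDS. The exponent $T$ may grow as $c$ approaches $c^*$, so block screening marks a theoretical limit and is not proposed as a practical method. It also uses $s$, $k$ and $\sigma$. Adaptation to these quantities, and matching lower bounds for particular designs with $p\gg n$, are not treated here.

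## 5. Appendix

Throughout, $\sigma=1$ and $L=\ln K$. Constants may depend on all fixed parameters, and $K$ is sufficiently large.

### 5.1 Proof of Theorem 1

We use the following theorem of Janzer, Sudakov & Tomon (2024).

> For every real $x>2$ and $\varepsilon>0$ there is $T_0$ such that, for large $s$, every graph on $s$ vertices with average degree at least $s^{1-2/x+\varepsilon}$ has a nonempty subgraph on at most $T_0$ vertices with average degree at least $x$.

**Lemma 1.** *Let $0<t\le D$ and $\varepsilon>0$. There is $T$ such that, for large $s$, every family of at least $s^{d-t+\varepsilon}$ interactions on $s$ main effects contains a block.*

*Proof.* Write $t=j+\vartheta$ with $j\in\{0,\dots,d-2\}$ and $0<\vartheta\le1$. We may assume $\varepsilon<\vartheta$. Put $\vartheta'=\vartheta-\varepsilon/2$.

List the elements of each interaction in increasing order. Call the first $d-2-j$ its stem and the next two its pair. Some stem is shared by at least $s^{2-\vartheta+\varepsilon}$ interactions. Their pairs form a multigraph.

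Every multigraph on $s$ vertices with at least half this many edges contains a nonempty set of edges, of bounded size $i$, that spans at most $\vartheta'i$ vertices. If some pair has multiplicity at least $2/\vartheta'$, take $\lceil2/\vartheta'\rceil$ copies of it. Otherwise the underlying simple graph has average degree at least $s^{1-\vartheta'+\varepsilon/4}$, and the cited theorem applies with $x=2/\vartheta'$.

Extract $\lfloor2d/\varepsilon\rfloor+1$ disjoint sets of this kind, one after another. The corresponding interactions form a set $H$ of bounded size with $|H|>2d/\varepsilon$, and
$$\nu(H)\le d+(\vartheta'+j)|H|=t|H|+d-\varepsilon|H|/2<t|H|. \qquad\Box$$

Fix $\beta\in\Theta$ with support $S$. Let $V$ be a set of $s$ main effects containing all its active interactions. Predictors outside $S$ are called null. All bounds below are uniform in $\beta$.

**The initial estimate.** Put $\zeta=X'\epsilon$, $Z=\|\zeta\|_\infty$ and $u=\tilde\beta-\beta$. Then
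$$z=\beta+\zeta+h,\qquad h=(I-X'X)u,\qquad\|h\|_\infty\le\kappa\|u\|_1 .$$
With $W=\|X'(\mathbf y-X\tilde\beta)\|_\infty$ we have $\|u\|_\infty\le W+Z+\kappa\|u\|_1$. Optimality of $\tilde\beta$ gives
$$\|u\|_1\le2\|u_S\|_1+2p_0(Z-W)\le4p_0Z+2p_0\kappa\|u\|_1 .$$
Consequently $\|h\|_\infty\le8p_0\kappa Z=o(1)Z$.

**Rare events.** Each retained coordinate has error at most $2Z$. A discarded coordinate either has $|z_j|\le\lambda(d+1)$ or was removed by the cap in Step 3. In the latter case some null coordinate was kept, so $|z_j|\le2Z$. Since $\hat\beta-\beta$ has at most $3p_0$ nonzero entries,
$$\|X(\hat\beta-\beta)\|^2\le(1+3p_0\kappa)\|\hat\beta-\beta\|^2\le Ck(L+Z^2). \tag{5}$$
Also $\mathbb EZ^4=O(L^2)$. By Cauchy–Schwarz, an event of probability $o(1)$ contributes $o(kL)$ to the risk.

**Typical events.** As $c>c_1$, by (3) we can choose $x>0$ with
$$\sqrt t-\sqrt c<\sqrt x<\sqrt{at-c_0}.$$
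Let $\varepsilon=(at-c_0-x)/2$ and take $T$ from Lemma 1. Put $k'=\lceil k/L\rceil$ and $F^*=\{e:|\beta_e|>\lambda(c)\}$. With probability $1-o(1)$ the following statements hold.

- (i) $Z\le\lambda(d+1/2)$ and $\|\zeta_S\|^2\le k\sqrt L$.
- (ii) No block in $G$ consists only of null interactions.
- (iii) No set of at most $dTs$ main effects contains $k'$ null interactions with $|z_e|>\lambda(c)$.
- (iv) For every $U\subset V$, if at least $k'$ members of $F^*$ are not contained in $U$, then at least $s^{d-t+\varepsilon}$ of these members lie in $G$.

Statement (i) follows from a union bound and Markov's inequality. It implies $\|h\|_\infty=o(\sqrt L)$.

For any set $F$ of at most $k$ predictors, each signed sum of the $\zeta_j$, $j\in F$, has variance at most $|F|(1+k\kappa)$. Hence, for $\rho>0$,
$$\mathbb P\big(|\zeta_j|>\lambda(\rho)\text{ for all }j\in F\big)\le2^{|F|}K^{-\rho|F|/(1+k\kappa)}. \tag{6}$$
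There are $O(K^\nu)$ blocks with $j$ interactions and $\nu$ main effects. So the probability that (i) holds and (ii) fails is bounded by finitely many terms $K^{\nu-tj+o(1)}$ with $\nu<tj$, and it tends to zero.

Similarly, since $c>c_0$ and $k'/s\to\infty$, the probability that (i) holds and (iii) fails is at most
$$K^{dTs}\Big(\frac{6(dTs)^d}{k'}\Big)^{k'}K^{-(c-o(1))k'}=K^{dTs-(c-c_0-o(1))k'}\to0 .$$

For (iv), the covariance matrix of $\zeta_{F^*}$ dominates $(1-k\kappa)I$. On an enlarged probability space write $\zeta_e=\sqrt{1-k\kappa}\,\xi_e+\zeta'_e$ for $e\in F^*$. Here the $\xi_e$ are independent standard normal variables and $\zeta'_e\sim N(0,k\kappa)$. With probability $1-o(1)$, $\max_e|\zeta'_e|=o(\sqrt L)$. On this event and (i),
$$\operatorname{sign}(\beta_e)\,\xi_e>\lambda(x)\quad\Longrightarrow\quad e\in G .$$
The events on the left are independent, each of probability $K^{-x-o(1)}$. Among any $k'$ of them, the expected number that occur is
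$$K^{a+\delta-x-o(1)}=K^{a(d-t)+2\varepsilon-o(1)}\ge2s^{d-t+\varepsilon}.$$
By Chernoff's inequality, fewer than $s^{d-t+\varepsilon}$ occur with probability at most $\exp(-s^{d-t+\varepsilon}/4)$. Since $d-t\ge1$, a union bound over the $2^s$ sets $U$ proves (iv).

**Screening.** We claim that, on these events,
$$\#\{e\not\subset\hat V:\ \min(|\beta_e|,|z_e|)>\lambda(c)\}<k'. \tag{7}$$
By (ii), each block added in Step 2 includes an active interaction not yet contained in $\hat V$. It therefore adds a new element of $V$. If $s$ blocks are added, then $V\subset\hat V$ and (7) is trivial. Otherwise no eligible block remains, and (7) follows from Lemma 1 and (iv) with $U=V\cap\hat V$.

For the exhaustive version we need only (i) and (iii), with $T=1$, and these require only $c>c_0$. The set $\hat V$ contains at least as many interactions with $|z_e|>\lambda(c)$ as $V$ does. Fewer than $k'$ of those in $\hat V$ are null. It thus misses fewer than $k'$ active ones, and (7) holds again.

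**The loss.** By (i), no null coordinate exceeds $\lambda(d+1)$. By (iii), fewer than $k'$ null coordinates are retained, so the cap is inactive. The coordinates with nonzero error fall into three groups.

- Retained active coordinates contribute at most $\|(\zeta+h)_S\|^2=o(kL)$.
- Retained null coordinates, missed main effects and missed interactions counted in (7) number at most $2k'+s=o(k)$. Each contributes $O(L)$.
- Every other missed interaction has $|\beta_e|\le\lambda(c)+|\zeta_e+h_e|$. Together these contribute at most $\big(\sqrt k\,\lambda(c)+o(\sqrt{kL})\big)^2$.

Thus $\|\hat\beta-\beta\|^2\le(2c+o(1))kL$ on the typical events, and (5) completes the proof. $\Box$

### 5.2 Two lemmas for the reductions

Let $P_0,P_1$ be probability measures with likelihood ratio $\ell=dP_1/dP_0$, and let $0<\omega<1$. For $\alpha>0$ put
$$M_\alpha=\omega^{1+\alpha}\int\ell^{1+\alpha}\,dP_0 .$$
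If $P_0=N(0,1)$ and $P_1=N(\lambda(r),1)$, then
$$M_\alpha=(\omega K^{r\alpha})^{1+\alpha}. \tag{8}$$

**Lemma 2 (simulation).** *Let $0<q_0<q_1<1$ with $A=q_1/q_0\ge2$, and define $\alpha$ by $q_1=A^{-\alpha}$. Suppose that $\max(\omega,4^\alpha M_\alpha)\le q_1/(4J)$ for an integer $J\ge1$. Then there is a Markov kernel on $\{0,1\}^J$ that maps $\mathrm{Bern}(q_0)^{\otimes J}$ to $P_0$, and maps $\mathrm{Bern}(q_1)^{\otimes J}$ to within total variation $q_1^J$ of $(1-\omega)P_0+\omega P_1$. Its density with respect to $P_0$ is at most $2+q_0^{-J}$.*

*Proof.* Let $\mathcal A_1=\{4\omega\ell\le A\}$, and $\mathcal A_j=\{A^{j-1}<4\omega\ell\le A^j\}$ for $2\le j\le J$. For every $j\ge2$, Markov's inequality gives
$$\omega P_1(4\omega\ell>A^{j-1})\le4^\alpha M_\alpha\,q_1^{j-1}\le q_1^j/(4J). \tag{9}$$
Together with the assumption on $\omega$, this shows that $w_j=\omega P_1(\mathcal A_j)\le q_1^j/(4J)$ for $1\le j\le J$.

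Given bits $B_1,\dots,B_J$, set
$$U_j=\frac{B_1\cdots B_j-q_0^j}{q_1^j-q_0^j},\qquad f=1+\sum_{j=1}^JU_j\big(\omega\ell\,\mathbb I_{\mathcal A_j}-w_j\big).$$
Clearly $\int f\,dP_0=1$. We have $-2A^{-j}\le U_j\le2q_1^{-j}$, and the $\mathcal A_j$ are disjoint. Hence $f\ge1-\frac12-\frac12=0$ and $f\le2+q_0^{-J}$. The kernel draws from $f\,dP_0$.

Each $U_j$ has mean $0$ under $\mathrm{Bern}(q_0)^{\otimes J}$, so the output law is then $P_0$. Under $\mathrm{Bern}(q_1)^{\otimes J}$ each $U_j$ has mean $1$. The output law then differs from the required mixture by at most $\omega P_1(4\omega\ell>A^J)$ in total variation, which is at most $q_1^J$ by (9). $\Box$

Consider the following *planted experiment*. A set $V\subset\{1,\dots,K\}$ of known size $v$ is drawn uniformly. Given $V$, we observe independent variables $Y_e$ indexed by $d$-subsets. Their law is $(1-\omega)P_0+\omega P_1$ if $e\subset V$, and $P_0$ otherwise.

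The triple $(P_0,P_1,\omega)$ may depend on $K$ and $v$. We assume that $P_0$ can be sampled, and that $\ell$ and its distribution function under $P_1$ can be evaluated, in polynomial time. This is clear in both applications below.

**Lemma 3 (no short lists).** *Assume Conjecture PDS. Fix*
$$0<b<1/2,\quad b\le a<1,\quad\delta>0,\quad b<b'<b+\min(\delta,1-a),\quad\alpha=\frac{b'}{1-b'},$$
*and constants $C>0$, $0<\varepsilon<1$. Suppose that $\max(\omega,M_\alpha)\le K^{-\varepsilon}$ for all large $K$ and all $v\in[K^b/4,2K^b]$. Then no polynomial-time algorithm returns, for all these $K$ and $v$, a list of at most $CK^{a+\delta}$ $d$-subsets that includes at least $\varepsilon K^{b+\delta}$ subsets of $V$ with probability at least $\varepsilon$.*

*Proof.* Suppose that such an algorithm exists. Choose integers $I>1/\varepsilon$ and $J>dI/b'$. We construct a test for the problem in Conjecture PDS with $\eta=1/I$. Put $K=\lfloor N/2\rfloor$, $q_0=N^{-\eta}$ and $q_1=N^{-\eta b'}$.

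For large $N$, Lemma 2 applies with the present $\alpha$. Its density is polynomially bounded, so rejection sampling implements the kernel in polynomial time with exponentially small failure probability.

For every $v$ in the stated range, and every tuple $(x_1,\dots,x_{J+I})$ of distinct vertices outside $\{1,\dots,K\}$, perform the following trial.

1. Relabel the first $K$ vertices by a fresh uniform permutation.
2. For each $d$-subset $e$ of these vertices, apply the kernel to the indicators of the hyperedges $e\cup\{x_i\}$, $i\le J$. Call the result $Y_e$.
3. Run the algorithm on $(v,Y)$.
4. Count the listed sets $e$ for which $e\cup\{x_i\}$ is a hyperedge for all $J<i\le J+I$.

Reject the null hypothesis if some count is at least $\Xi=\frac\varepsilon2K^{b+\delta}N^{-b'}$. There are polynomially many trials.

Under the null hypothesis, the hyperedges used in the count are independent of the list. The count is thus dominated by a binomial variable with mean $O(K^{a+\delta-1})$. By the choice of $b'$, $\Xi$ grows as a positive power of $K$ and is of larger order than this mean. Each trial rejects with probability at most $e^{-\Xi}$, so the type I error tends to zero.

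Under the alternative, condition on the marks. With probability tending to one, the number $v$ of marked vertices among the first $K$ lies in the stated range, and the number of disjoint marked tuples among the other vertices tends to infinity. The trials with this $v$ and these tuples are independent.

In each of these trials, the law of $Y$ and the relabelled marked set is within $K^dq_1^J+o(1)=o(1)$ of the planted experiment in total variation. So the list is successful with probability at least $\varepsilon-o(1)$. Given a successful list, the count dominates a binomial variable with mean at least $2\Xi$, and it exceeds $\Xi$ with probability $1-o(1)$. Hence the type II error also tends to zero, contrary to the conjecture. $\Box$

We also need a way to turn an estimate into a list. Suppose that $\beta=\mu\mathbb I_F$ with $\mu>0$, where $F$ is a nonempty set of at most $k$ interactions. Let $\hat F$ consist of the $\lceil64k/\varepsilon^2\rceil$ interactions with largest $|\hat\beta_e|$, or of all interactions if there are fewer. Then
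$$\|\hat\beta-\beta\|^2\le(1-\varepsilon)\|\beta\|^2\quad\Longrightarrow\quad|F\cap\hat F|\ge\varepsilon|F|/2. \tag{10}$$
Indeed, $\|\hat\beta\|\le2\mu\sqrt k$, so $|\hat\beta_e|\le\varepsilon\mu/4$ outside $\hat F$. Therefore $(1-\varepsilon/2)|F\setminus\hat F|\le(1-\varepsilon)|F|$, which gives (10).

### 5.3 Proof of Theorem 2

Suppose that the assertion fails. By (4), we then have $c_1>c_0$, and there is $c\in[c_0,c_1)$ with $R(\hat\beta)\le2ckL$ for all large $K$.

For $1/2\le b\le a$ we have $(1-b)(D-\delta/b)\le c_0$. So the maximizer in (2) is below $1/2$. By continuity we can choose $b$ and $r$ with
$$0<b<\min(a,1/2),\qquad g:=Db-\delta>0,\qquad c<r<g\,\frac{1-b}b. \tag{11}$$
Take $b'$ as in Lemma 3, so close to $b$ that $r\alpha<g$. Take $0<\varepsilon<1/4$ with $c\le(1-4\varepsilon)r$.

For $v\in[K^b/4,2K^b]$ put
$$Q=\lfloor s/v\rfloor,\qquad\omega=\frac{(1-\varepsilon)k}{Q\binom vd}\asymp K^{-g},\qquad\mu=\lambda(r).$$
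Let $P_0=N(0,1)$ and $P_1=N(\mu,1)$. By (8), both $\omega$ and $M_\alpha$ are bounded by a negative power of $K$.

Write $V_1$ for the hidden set of the planted experiment. The experiment can be realized with a latent set $F_1$, which includes each $d$-subset of $V_1$ independently with probability $\omega$. Given $F_1$, the $Y_e$ are independent $N(\mu\mathbb I\{e\in F_1\},1)$.

Given $Y$, generate independent copies $(V_i,F_i)$, $2\le i\le Q$, of $(V_1,F_1)$. For $e\in F_2\cup\dots\cup F_Q$, replace $Y_e$ by a fresh $N(\mu,1)$ variable. Append standard normal coordinates for the main effects. Given all the $F_i$, the resulting vector is
$$z\sim N(\beta,I),\qquad\beta=\mu\mathbb I_F,\qquad F=F_1\cup\dots\cup F_Q .$$
Apply the estimator to $z$ and return $\hat F$. This list has size $O(K^{a+\delta})$.

The sum $\sum_i|F_i|$ is binomial with mean $(1-\varepsilon)k$, and
$$\mathbb E\sum_{i\ne j}|F_i\cap F_j|\le k^2\Big/\binom Kd=o(k). \tag{12}$$
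So $(1-2\varepsilon)k\le|F|\le k$ with probability $1-o(1)$. For every such $F$ we have $\beta\in\Theta$, since $Qv\le s$. Markov's inequality then gives
$$\mathbb P\big(\|\hat\beta-\beta\|^2>(1-\varepsilon)\|\beta\|^2\ \big|\ F\big)\le\frac{1-4\varepsilon}{(1-\varepsilon)(1-2\varepsilon)}\le1-\varepsilon. \tag{13}$$
By (10), $\mathbb E|F\cap\hat F|\ge\varepsilon^2k/5$.

The $F_i$ are exchangeable, and the conditional law of $z$ depends only on their union. Hence $\mathbb E|F_1\cap\hat F|\ge\varepsilon^2k/(5Q)$. Also $\mathbb E|F_1|^2\le2(k/Q)^2$. The Paley–Zygmund inequality yields
$$\mathbb P\Big(|F_1\cap\hat F|\ge\frac{\varepsilon^2k}{10Q}\Big)\ge\frac{\varepsilon^4}{200}.$$
All members of $F_1$ are subsets of $V_1$, and $k/Q\asymp K^{b+\delta}$ uniformly in $v$. This contradicts Lemma 3, applied with a sufficiently small constant in place of its $\varepsilon$. $\Box$

### 5.4 Proof of Theorem 3

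By (4) we may assume $c_0\le c<c_1$. Choose $b,g,r$ as in (11). Now put
$$\alpha=\frac b{1-b}<1,\quad v=\lfloor K^b\rfloor,\quad Q=\lfloor s/v\rfloor,\quad\omega=\lfloor k/Q\rfloor\Big/\binom vd\asymp K^{-g},\quad\mu=\lambda(r).$$
With $P_0=N(0,1)$ and $P_1=N(\mu,1)$, (8) gives $M_\alpha\le K^{-2d\varepsilon}$ for some $\varepsilon>0$. Suppose that $\hat\beta$ has coordinate degree at most $\Delta=\lfloor K^\varepsilon\rfloor$ and that $R(\hat\beta)<2ckL$.

Independently for $i=1,\dots,Q$, draw a uniform $v$-set $V_i$, and then a uniform family $F_i$ of $\lfloor k/Q\rfloor$ of its $d$-subsets. Put $F=\bigcup_iF_i$ and $F^-=\bigcup_{i\ge2}F_i$. Let $\mathbb E$ and $\mathbb E^-$ refer to the priors $\beta=\mu\mathbb I_F$ and $\beta=\mu\mathbb I_{F^-}$. Both priors are supported in $\Theta$, so
$$\mathbb E\|\hat\beta\|^2+\mathbb E^-\|\hat\beta\|^2=O(kL).$$
The bound (12) still holds, and thus $\mathbb E|F|=(1-o(1))k$. It suffices to show that
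$$\mathbb E\sum_{e\in F}\hat\beta_e=o(k\sqrt L), \tag{14}$$
because then $\mathbb E\|\hat\beta-\beta\|^2\ge(2r-o(1))kL$, a contradiction.

**A moment bound.** For a nonempty set $H$ of interactions, put
$$\Lambda_H=(v/K)^{\nu(H)}\prod_{e\in H}\omega\ell(z_e).$$
Note that $\mathbb P(H\subset F_1)\le(v/K)^{\nu(H)}\omega^{|H|}$.

Let $\mathbb E_0$ refer to $\beta=0$. Since $(1-b)(1+\alpha)=1$, we have $\mathbb E_0\Lambda_H^{1+\alpha}\le K^{-\nu(H)}M_\alpha^{|H|}$. There are at most $K^\nu(dj)^{dj}$ sets with $|H|=j$ and $\nu(H)=\nu\le dj$. Therefore
$$\Sigma:=\sum_{1\le|H|\le\Delta+1}|H|\,\mathbb E_0\Lambda_H^{1+\alpha}\le\sum_{j=1}^{\Delta+1}dj^2\big((dj)^dM_\alpha\big)^j=o(1).$$
Moreover $Q^{1+\alpha}=O(K^{(a-b)/(1-b)})=O(K^a)$, so
$$Q^{1+\alpha}\Sigma=o(k). \tag{15}$$

**Truncation.** Let $F_i^\circ=F_i\setminus\bigcup_{j\ne i}F_j$. Call $e\in F_i^\circ$ *bad* if $\Lambda_H>1/Q$ for some $H\subset F_i^\circ$ with $e\in H$ and $|H|\le\Delta+1$. Otherwise call it *good*.

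A change of measure bounds the expected total number of bad interactions by
$$Q\sum_{1\le|H|\le\Delta+1}|H|\,\mathbb E_0\big[\Lambda_H\mathbb I\{\Lambda_H>1/Q\}\big]\le Q^{1+\alpha}\Sigma=o(k).$$
By Cauchy–Schwarz they contribute $o(k\sqrt L)$ to (14). By (12), the same is true of the interactions that lie in several $F_i$. The good interactions contribute $Q$ times as much as the good members of $F_1^\circ$.

**The good interactions.** Condition on $F^-$. Take the orthogonal Hoeffding decomposition
$$\hat\beta_e=\sum_{|H|\le\Delta}f_{e,H}(z_H)$$
under the product law $N(\mu\mathbb I_{F^-},I)$. Given also $F_1$ and $z_{F_1^\circ}$, the remaining coordinates still have this product law, and it is determined whether $e\in F_1^\circ$ is good. Consequently, only the terms with $H\subset F_1^\circ$ contribute.

For such a term let $H'=H\cup\{e\}$, which is disjoint from $F^-$. If $e$ is good, then $\Lambda_{H'}\le1/Q$. By a change of measure, the conditional contribution of the term is at most
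$$\mathbb E^-\big[\,|f_{e,H}|\,\Lambda_{H'}\mathbb I\{\Lambda_{H'}\le1/Q\}\ \big|\ F^-\big].$$
Each $H'$ arises from at most $2|H'|$ pairs $(e,H)$. Also $\Lambda^2\mathbb I\{\Lambda\le1/Q\}\le Q^{\alpha-1}\Lambda^{1+\alpha}$. By Cauchy–Schwarz, orthogonality and (15), the total contribution of the good interactions is at most
$$Q\,\big(\mathbb E^-\|\hat\beta\|^2\big)^{1/2}\big(2Q^{\alpha-1}\Sigma\big)^{1/2}=o(k\sqrt L).$$
This proves (14). $\Box$

### 5.5 Proof of Theorem 4

Choose $r\in(cd/2,D)$ and $0<\varepsilon<1/4$ such that $cd(1+2\varepsilon)\le2r(1-4\varepsilon)$. For small $b>0$ put
$$a=b,\qquad\delta=b^2,\qquad b'=b+b^2/2,\qquad\alpha=\frac{b'}{1-b'},\qquad g=Db-\delta .$$
Since $r<D$ and $\alpha=b+O(b^2)$, we may fix $b<1/2$ with $r\alpha(1+\alpha)<g$. Let
$$k=\lceil K^{b+\delta}\rceil,\qquad w=\lfloor\varepsilon K^\delta/2\rfloor,\qquad p_0=k+\lceil\varepsilon k\rceil .$$

For $v\in[K^b/4,2K^b]$, set $\omega=(1-\varepsilon)k/\binom vd\asymp K^{-g}$. Let $P_0$ produce a symbol $*$ with probability $1-\omega$, and a standard normal variable with probability $\omega$. Let $P_1=N(\lambda(r),1)$. Then
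$$M_\alpha=\omega K^{r\alpha(1+\alpha)},$$
which is bounded by a negative power of $K$.

From the planted experiment define $\Gamma=\{e:Y_e\ne*\}$. Use $Y_e$, $e\in\Gamma$, as the interaction coordinates of $z$, and append $Kw$ standard normal coordinates for the factors. Let $F\subset\Gamma$ be the latent set of observations drawn from $P_1$. Given $(\Gamma,F)$, we have exactly $z\sim N(\lambda(r)\mathbb I_F,I)$.

With probability $1-o(1)$, $(1-2\varepsilon)k\le|F|\le k$. In that case the factors in $V$ and the interactions in $F$ form an admissible model of size at most $wv+k\le p_0$.

It remains to count the admissible models. Given $V$, the $d$-subsets belong to $\Gamma$ independently, each with probability at most $2\omega$. For a set of $x\le p_0/w=O(K^b)$ factors, the expected number of members of $\Gamma$ inside it is at most $2\omega x^d\le C_1wx$, for a constant $C_1$. By Chernoff's inequality, this number exceeds $8C_1wx$ with probability at most $e^{-8C_1wx}$.

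Since $\sum_{x\ge1}K^xe^{-8C_1wx}\to0$, with probability $1-o(1)$ no such set of factors exceeds the bound. A model of size $j\le p_0$ has at most $j/w$ factors. Hence
$$m(j)\le(K+1)^{j/w}\,2^{8C_1j}\le e^{Cj},\qquad C=1+8C_1 .$$
With this choice of $C$, we have $\Gamma\in\mathcal G_K$ with probability $1-o(1)$.

Suppose now that the assertion of the theorem fails. As $p\le K^d$, for large $K$ and every $\Gamma\in\mathcal G_K$ the risk over $\mathfrak M_{p_0}$ is at most
$$c\,p_0\ln p\le2(1-4\varepsilon)rkL .$$
Then (13) holds conditionally on $(\Gamma,F)$, outside an event of probability $o(1)$. By (10), with probability at least $\varepsilon/2$, the list $\hat F$ of size $O(k)$ contains at least $\varepsilon k/4$ subsets of $V$. This contradicts Lemma 3. $\Box$
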